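\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{obs}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{Exact Nash Equilibria Are Generic in\\ Exploratory LQG Games with Local Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $N$-agent game behind entropy-regularized LQG mean field games, in discrete time, with invertible input, coupling and noise matrices. Each agent observes only its own state. For every $N\ge2$ and every discount factor, we prove that a generic square-integrable profile of Gaussian control distributions with the optimal covariance is an exact Nash equilibrium. Every decentralized choice of mean controls is therefore a limit of exact equilibria, without patience, public signals or a communication device. In particular, every square-summable path from the initial mean arises as a mean field limit. We then show that a uniform moment bound of any order above two forces all approximate equilibria to converge to the mean field game. The usual square-integrability condition is thus exactly critical.
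\end{abstract}

\noindent\emph{Key words:} LQG mean field games; entropy regularization; local information; folk theorem.

\section{Introduction}

Mean field game (MFG) theory \cite{HCM,LL} replaces a game with many agents by a control problem and a consistency condition. Its standard justification is the $\eps$-Nash property: the resulting decentralized strategies are almost optimal for each member of a large finite population. The converse question is whether the equilibria of the finite game must resemble the MFG solution. For finite-horizon diffusion models there are positive answers under regularity or boundedness assumptions \cite{CDLL,Lacker}.

Entropy regularization models exploration by letting agents choose distributions over actions \cite{WZZ,GXZ}. Firoozi and Jaimungal \cite{FJ} solve the discounted exploratory LQG MFG with several sub-populations and a local information pattern. Their optimal distributions are Gaussian, with covariance $\lambda_kR_k^{-1}$ and with the classical MFG control as mean, and they have the $\eps$-Nash property. This leaves two questions about agents who see only their own states. Does their game have exact equilibria? How much of the MFG solution must these equilibria share? The first question is difficult because, with coupled dynamics, each state carries information about what the others know, which leads to an infinite regress of forecasts \cite{Townsend}.

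In this paper we answer both questions for the discrete-time version of that model, with coupling through the average state and invertible coefficient matrices. Equilibrium determines the covariance and, up to arbitrarily small perturbations, nothing else. The square-integrable profiles of means form a complete metric space, and the exact Nash equilibria contain a dense $G_\delta$ subset of it (Theorem~\ref{thm:main}). The MFG becomes the correct limit once a moment of order above two is bounded uniformly in $N$ (Theorem~\ref{thm:rigid}).

Three lines of work are closest to ours. (i) Equilibria with limits other than the MFG are constructed in \cite{DGG,CR}. There the agents watch the population, and they are sufficiently patient or have an ergodic cost. For finite-state games, \cite{DGG} also proves that equilibria in strategies depending only on time and the agent's own state do converge to the MFG. (ii) Folk theorems under private monitoring require the discount factor to tend to one, whether the players can communicate \cite{Compte,KM} or not \cite{Sugaya}. (iii) At a fixed discount factor and with bounded payoffs, noisy monitoring rules out cooperation in large populations \cite{PRU,SW}. Our result differs from these in that it holds (i) with own-state information only, (ii) for every discount factor and population size, and (iii) for a generic strategy profile, and not just for a set of payoffs.

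The proof draws on several known ideas. Mirrlees \cite{Mirrlees} observed that large fines on Gaussian tail events give incentives at almost no expected cost. This is not enough under local information: nobody else knows what an agent was supposed to do, and a monitor may prefer to ignore its own evidence \cite{Matsushima}. For the first difficulty we let agents report their histories through the dynamics. Reports are checked against a monitor's private information, in the spirit of \cite{CM,Rahman}, and are protected by a manipulation detection code \cite{CDFPW}. This makes one agent almost optimal, in a way that survives small perturbations. For the second difficulty we apply Baire's theorem, as is done for weak solutions of the Euler equations in \cite{DS}. No beliefs are ever computed.

Section~\ref{sec:model} describes the game and its mean field limit. Section~\ref{sec:main} proves that exact equilibria are generic. Section~\ref{sec:limit} compares them with MFG solutions and establishes the moment threshold. Section~\ref{sec:learn} draws a consequence for learning, and Section~\ref{sec:end} concludes.

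\section{Overview: Exploratory LQG MFGs}\label{sec:model}

\subsection{Finite Populations}

There are $N\ge2$ agents of $K$ types. A coefficient with the subscript $i$ is the coefficient of the type of agent $i$. At time $t=0,1,\dots$, agent $i$ chooses a probability density $\Phi^i_t$ on $\R^n$ with finite second moment and mean $\mu^i_t$. As in \cite{FJ}, the mean drives the state:
\begin{equation}\label{eq:dyn}
x^i_{t+1}=A_ix^i_t+F_ix^{(N)}_t+B_i\mu^i_t+b_i(t)+D_iw^i_t,\qquad x^{(N)}_t=\frac1N\sum_{l=1}^Nx^l_t\in\R^n .
\end{equation}
With $e^i_t=x^i_t-\psi_ix^{(N)}_t$, discount factor $\beta\in(0,1)$ and exploration weight $\lambda_i>0$, the agent minimizes
\begin{equation}\label{eq:cost}
\E\sum_{t\ge0}\beta^t\int\big(\ell_i(e^i_t,u)+\lambda_i\ln\Phi^i_t(u)\big)\Phi^i_t(u)\,du .
\end{equation}

\begin{assum}[Noise]\label{a1}
The $w^i_t$ are standard Gaussian vectors. The $x^i_0$ are Gaussian with mean $m_0$ and a nonsingular covariance depending on the type. All these vectors are independent. The sequences $b_k$ are bounded.
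\end{assum}

\begin{assum}[Convexity]\label{a2}
Each $\ell_k$ is a quadratic polynomial in $(e,u)$ with positive definite Hessian. We write $R_k=\nabla^2_{uu}\ell_k$.
\end{assum}

\begin{assum}[Nondegeneracy]\label{a3}
The matrices $B_k,F_k,D_k$ are invertible and $\beta\|F_k\|^2<1$.
\end{assum}

These assumptions are in force throughout. The model is the Euler scheme for the exploratory game of \cite{FJ} without the average control in the drift. In that scheme $F_k$ is proportional to the step, so the inequality in Assumption~\ref{a3} holds for all small steps. Adding a constant to $\ell_k$, we arrange that
\begin{equation}\label{eq:coercive}
\ell_k(e,u)\ge c\,(1+|e|^2+|u|^2)\quad\text{for some }c>0 .
\end{equation}

\subsubsection*{Information and admissible strategies}

A strategy of agent $i$ specifies $\Phi^i_t$ as a Borel function of its own history $x^i_{0:t}=(x^i_0,\dots,x^i_t)$. This is the information pattern described in \cite{FJ}. The formal admissible set there uses the filtration of $x^i_0$ and $w^i$. We use the state, since $w^i$ cannot be recovered from it in a finite population with $F_i\ne0$.

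For a profile of mean maps $\mu=(\mu^i_t(x^i_{0:t}))_{i,t}$, write $x_t=(x^l_t)_{l\le N}$ and $\mu_t=(\mu^l_t)_{l\le N}$, and set
\[
C^i_S=\sum_{t=0}^S\beta^t\ell_i(e^i_t,\mu^i_t),\qquad J_i(\mu)=\E^\mu C^i_\infty,\qquad
\mathcal E(\mu)=\E^\mu\sum_{t\ge0}\beta^t(1+|x_t|^2+|\mu_t|^2).
\]
Under every profile, $x_{0:t}$ has a strictly positive Lebesgue density $p^\mu_t$. We therefore identify maps that agree almost everywhere. The admissible set is $\U=\{\mu:\mathcal E(\mu)<\infty\}$. A profile $\mu\in\U$ is an \emph{$\eps$-Nash equilibrium} if
\[
J_i(\mu)\le J_i(g,\mu^{-i})+\eps
\]
for every $i$ and every sequence $g$ of Borel maps $g_t(x^i_{0:t})$. It is \emph{exact} if $\eps=0$. No integrability is required of $g$.

\begin{lem}[Gaussian Reduction]\label{lem:gauss}
A profile $\Phi$ with means $\mu\in\U$ is a Nash equilibrium of \eqref{eq:dyn}--\eqref{eq:cost} if and only if $\Phi^i_t=\mathcal N(\mu^i_t,\lambda_iR_i^{-1})$ almost surely for all $i,t$ and $\mu$ is an exact Nash equilibrium.
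\end{lem}

\begin{proof}
The integral in \eqref{eq:cost} equals
\[
\ell_i(e^i_t,\mu^i_t)+\lambda_i\,\mathrm{KL}\big(\Phi^i_t\,\|\,\mathcal N(\mu^i_t,\lambda_iR_i^{-1})\big)-\tfrac{\lambda_i}2\ln\det(2\pi\lambda_iR_i^{-1}).
\]
The agent can make the relative entropy vanish without changing any state.
\end{proof}

From now on we work with the means.

\subsection{Infinite Populations and Mean Field Consistency}

Let $L^2_\beta$ be the space of sequences with $\sum_t\beta^t|m_t|^2<\infty$. Replacing $x^{(N)}$ by $m\in L^2_\beta$ gives a standard LQ tracking problem for type $k$. Its value function $V_{k,t}$ is quadratic, with a constant Hessian $\Pi_k>0$. Its optimal feedback is $\alpha_{k,t}(x)=G_kx+s_k(t)$, where $s_k\in L^2_\beta$ and $\sqrt\beta(A_k+B_kG_k)$ has spectral radius below one. With $\Lambda_k=R_k+\beta B_k^\top\Pi_kB_k$, and dropping $k$, the Bellman equation gives
\begin{equation}\label{eq:bellman}
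\ell(x-\psi m_t,u)+\beta\,\E V_{t+1}(Ax+Fm_t+Bu+b(t)+Dw)=V_t(x)+\tfrac12\|u-\alpha_t(x)\|^2_\Lambda .
\end{equation}
Whenever $N\to\infty$, we assume that the fraction of agents of type $k$ converges to some $\pi_k$. The path $m$ is an \emph{MFG solution} if $m_t=\sum_k\pi_km^k_t$ for all $t$, where
\begin{equation}\label{eq:consistency}
m^k_0=m_0,\qquad m^k_{t+1}=A_km^k_t+F_km_t+B_k\alpha_{k,t}(m^k_t)+b_k(t).
\end{equation}

\section{Exact Equilibria with Local Information}\label{sec:main}

In this section $N$ is fixed, and constants may depend on it. We use two elementary facts.

\begin{itemize}
\item[(F1)] Any subfamily of the vectors $x^l_s$, $l\le N$, $s\le t$, has a joint density bounded by a constant independent of the strategies. Indeed, $p^\mu_t$ is a product of Gaussian transition densities. Bound the factors belonging to the subfamily by their maxima, and integrate out the other variables backwards in time.
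\item[(F2)] Consider two systems with the initial law and noise of \eqref{eq:dyn}, whose conditional means of $x_{s+1}$ differ by $\Delta_s(x_{0:s})$. Their laws of $x_{0:t}$ are within total variation distance $\sum_{s<t}\E\min\{1,C|\Delta_s|\}$, where the expectation is under either law and $C$ depends only on the $D_k$. This follows by coupling the transitions one at a time.
\end{itemize}

We say that agent $l$ \emph{rests} at time $t$ if $\mu^l_t=-B_l^{-1}(A_lx^l_t+b_l(t))$. In that case
\begin{equation}\label{eq:rest}
x^l_{t+1}=F_lx^{(N)}_t+D_lw^l_t .
\end{equation}
The map $x\mapsto(F_lx^{(N)})_l$ has norm at most $\max_k\|F_k\|<\beta^{-1/2}$. Hence, if everyone rests from time $T$ on, those times contribute at most $C\beta^T(1+\E|x_T|^2)$ to $\mathcal E$.

\subsection{The Space of Profiles}

We give $\U$ the metric
\[
d(\mu,\nu)^2=\sum_{t\ge0}\beta^t\int\Big|\sqrt{p^\mu_t}\,(1,x_t,\mu_t)-\sqrt{p^\nu_t}\,(1,x_t,\nu_t)\Big|^2dx_{0:t}.
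\]
This embeds $\U$ in a Hilbert space, in which $\mu$ has squared norm $\mathcal E(\mu)$. Each $J_i$ is a bounded quadratic form on that space and is therefore continuous. Convergence in $d$ also implies convergence in total variation of the law of each $x_{0:t}$.

Call a profile \emph{simple} if its maps are continuous with at most linear growth and everyone rests from some time on.

\begin{lem}[Completeness]\label{lem:space}
The space $(\U,d)$ is complete. Every convergent sequence has a subsequence along which all maps converge almost everywhere. Simple profiles are dense.
\end{lem}

\begin{proof}
A Cauchy sequence converges in the Hilbert space, and hence almost everywhere along a subsequence. Suppose that along this subsequence the densities at time $t$ have a positive limit, as they do for $t=0$. Then the maps at time $t$ converge almost everywhere. By Fubini's theorem, the limit for agent $i$ is a function of $x^i_{0:t}$. The densities at time $t+1$ then converge to the positive density generated by the limit maps. By induction, the Hilbert space limit comes from a profile in $\U$. This proves the first two claims.

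Conversely, almost everywhere convergence of the maps together with convergence of $\mathcal E$ implies convergence in $d$. This is because almost everywhere convergence and convergence of norms imply convergence in $L^2$.

Now let $\mu\in\U$. Making everyone rest from time $T$ on changes $\mu$ by an amount tending to zero as $T\to\infty$, by the bound following \eqref{eq:rest}. Next treat the times $t=T-1,\dots,0$ in that order. At time $t$, approximate each $\mu^l_t$ by bounded continuous maps, almost everywhere and in $L^2$ of the law of $x^l_{0:t}$. All later maps are already continuous with linear growth. With the noise held fixed, the later states and controls therefore converge in $L^2$, and $\mathcal E$ converges. So each of these $T$ replacements can be made arbitrarily small in $d$.
\end{proof}

The cost of a deviation need not be continuous on $\U$. We work instead with the best-response value for a finite horizon $S$ and a cap $\kappa$ on the total cost:
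\[
v_i^{S,\kappa}(\mu)=\inf_g\E^{g,\mu^{-i}}\big[C^i_S\wedge\kappa\big].
\]

\begin{lem}[Continuity of Capped Values]\label{lem:cont}
Each $v_i^{S,\kappa}$ is continuous on $\U$.
\end{lem}

\begin{proof}
Take $r$ with $c\beta^Sr^2\ge\kappa$. Projecting each $g_t$ onto the ball of radius $r$ does not change $C^i_S\wedge\kappa$: by \eqref{eq:coercive}, the cap is reached as soon as the projection acts. So we may assume $|g_t|\le r$.

By Lemma~\ref{lem:space}, it suffices to consider profiles $\mu^{(q)}$ converging to $\mu$ almost everywhere. Let $g^{(q)}$ be any deviations bounded by $r$, and let $\Pb_q$ be the law under $(g^{(q)},\mu^{(q),-i})$. Suppose that $x_{0:t}$ is tight under $(\Pb_q)$, as it is for $t=0$. By (F1), $\mu_t^{-i}$ is then tight, and $\mu^{(q),-i}_t-\mu^{-i}_t\to0$ in $\Pb_q$-probability. Hence $x_{0:t+1}$ is tight, and the induction continues. By (F2), the total variation distance between the laws of $x_{0:S}$ under $(g^{(q)},\mu^{(q),-i})$ and $(g^{(q)},\mu^{-i})$ tends to zero. The capped cost is the same bounded function of $x_{0:S}$ in both systems. Its expectations thus converge uniformly in $g$.
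\end{proof}

\subsection{Auditing a Report}

Fix an agent $i$ and a \emph{monitor} $j\ne i$. A profile $\nu$ is \emph{probing}, with horizon $T\ge2$, if it arises as follows. Start from a simple profile in which everyone rests from time $T$ on. For some $\gamma>0$, add $\gamma|x^j_t|^2x^j_t$ to the monitor's control at each $t<T$. The states up to time $T$ are bounded by polynomials in Gaussian variables. Hence $\nu\in\U$, and by dominated convergence $\nu$ tends to the simple profile as $\gamma\to0$.

Split the joint history as $x_{0:T}=(\xi,z)$, where $\xi=x^j_{0:T-1}$ and $z$ contains all other coordinates, including $x^j_T$. Call a random variable or event \emph{blind} if it is determined by $z$ and the later noise $(w_t)_{t\ge T}$. For a deviation $g$ of agent $i$, put $u=(g_t(x^i_{0:t}))_{t<T}$ and
\[
\mathsf D_\eta=\big\{|u_t-\nu^i_t(x^i_{0:t})|\ge\eta\text{ for some }t\le T-2\big\}.
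\]
The next lemma constructs a fine whose mean is small if agent $i$ obeys and reports truthfully, and large if it disobeys, whatever blind report it makes.

\begin{lem}[Audit]\label{lem:audit}
Let $\nu$ be probing and $\eta\in(0,1)$. For every sufficiently large $r$ there is a function $f=f_1+f_2$ of $x_{0:T}$ with the following properties.
\begin{itemize}
\item[(i)] $f_1\ge0$ is continuous with compact support, and $f_2=\eta^{-1}\min\{1,(|x^i_{0:T}|-r+1)_+\}$.
\item[(ii)] $\E^\nu f(x_{0:T})\le\eta$.
\item[(iii)] For every deviation $g$, blind report $y\in\R^{n(T+1)}$ and blind event $\mathsf H$, under $(g,\nu^{-i})$,
\[
\Pb(\mathsf H\cap\mathsf D_\eta)\le\Pb(|x_{0:T}|+|u|>r)+\eta\,\E\big[\one_{\mathsf H}\,f(y,x^{-i}_{0:T})\big].
\]
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: the likelihood ratio.} Let $p$ and $p^g$ be the densities of $x_{0:T}$ under $\nu$ and $(g,\nu^{-i})$. Let $\tilde z$ be $z$ with $x^i_{0:T}$ replaced by $y$. Solve \eqref{eq:dyn} for the noise at times $t<T$ in two ways. Let $w$ be the result for the history $(\xi,z)$ under $(g,\nu^{-i})$, and $\tilde w$ the result for $(\xi,\tilde z)$ under $\nu$. With $\delta_t=x^i_t-y_t$, the difference $\zeta=\tilde w-w$ is
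\begin{align}
\zeta^l_t&=\tfrac1ND_l^{-1}F_l\delta_t\qquad(l\ne i),\label{eq:zl}\\
\zeta^i_t&=D_i^{-1}\big[(A_i+\tfrac1NF_i)\delta_t-\delta_{t+1}+B_i(u_t-\nu^i_t(y_{0:t}))\big].\label{eq:zi}
\end{align}
It does not depend on $\xi$. The vector $w$ depends on $\xi$ only as an affine function of
\[
\Psi(\xi)=\big(\xi_t,\nu^j_t(\xi_{0:t})\big)_{t<T}\in\R^q,\qquad q=2nT .
\]
Since $\frac12|\tilde w|^2-\frac12|w|^2=\zeta\cdot w+\frac12|\zeta|^2$, we get
\begin{equation}\label{eq:lr}
\frac{p^g(\xi,z)}{p(\xi,\tilde z)}=\exp\big(a+\theta\cdot\Psi(\xi)\big).
\end{equation}
Here $a$ and $\theta$ are continuous functions of $(z,y,u)$, and these functions do not depend on $g$. The term $a$ includes the logarithm of the ratio of the initial densities at $x^i_0$ and $y_0$.

\emph{Step 2: $\theta=0$ implies obedience.} Suppose $\theta=0$. The coefficient of $\nu^j_t$ in $\zeta\cdot w$ is $-(D_j^{-1}B_j)^\top\zeta^j_t$, so $\zeta^j_t=0$ for $t<T$. By \eqref{eq:zl} and the invertibility of $F_j$, we have $\delta_t=0$ for $t<T$. Thus $\zeta^l=0$ for every $l\ne i$. The coefficient of $\xi_t$ now reduces to $-\frac1N(D_i^{-1}F_i)^\top\zeta^i_t$, so $\zeta^i=0$ too. By \eqref{eq:zi}, $u_t=\nu^i_t(x^i_{0:t})$ for all $t\le T-2$.

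\emph{Step 3: amplifying a nonzero $\theta$.} Every nonzero linear functional is unbounded above on the range of $\Psi$. If the coefficient of some $\nu^j_t$ is nonzero, send $\xi_t$ to infinity in its direction and keep the other coordinates at zero. The cubic term then dominates. Otherwise the functional is a nonzero linear function of $\xi$.

The vectors $\int\Psi h\,d\xi$, with $h$ a continuous compactly supported probability density, form a convex set whose closure contains the range of $\Psi$. This set lies in no half-space, so it is all of $\R^q$. Given $\Gamma>0$, choose $2q$ such densities for which these vectors are $\pm\Gamma$ times the coordinate vectors, and let $h$ be their average. Jensen's inequality gives
\begin{equation}\label{eq:amp}
\int h(\xi)e^{\theta\cdot\Psi(\xi)}d\xi\ge\frac1{2q}e^{\Gamma|\theta|_\infty}\qquad\text{for all }\theta\in\R^q .
\end{equation}

\emph{Step 4: the fine.} Take $r$ so large that $\E^\nu f_2\le\eta/2$. Let $\chi(z)$ be a continuous compactly supported probability density that is positive for $|z|\le2r$. Define
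\[
f_1(\xi,z)=\frac\eta2\,\frac{h(\xi)\chi(z)}{p(\xi,z)} .
\]
As $p$ is continuous and positive, (i) and (ii) hold for every $\Gamma$.

Let $\mathsf K$ be the compact set of triples $(z,y,u)$ that satisfy $|z|,|y|,|u|\le r$ and the condition defining $\mathsf D_\eta$. By Step 2, $|\theta|_\infty\ge\theta_0>0$ on $\mathsf K$. Also $\chi(\tilde z)e^a\ge c_0>0$ there. Neither constant depends on $\Gamma$ or $g$. Condition on the later noise, which is independent of $x_{0:T}$. Then $y$, $u$ and $\one_{\mathsf H}$ are functions of $z$ alone. Integrating first in $\xi$ and using \eqref{eq:lr} and \eqref{eq:amp}, we obtain
\[
\E\big[\one_{\mathsf H}f_1(\xi,\tilde z)\big]\ge\frac{\eta c_0}{4q}e^{\Gamma\theta_0}\,\E\int\one_{\mathsf H}\one_{\mathsf K}(z,y,u)\,dz .
\]
By (F1), the density of $z$ is bounded uniformly in $g$. For large $\Gamma$, the right side is therefore at least $\eta^{-1}\Pb(\mathsf H\cap\{(z,y,u)\in\mathsf K\})$. Moreover, $f_2=\eta^{-1}$ at any report with $|y|>r$. Finally, $\mathsf D_\eta$ is covered by the events $\{(z,y,u)\in\mathsf K\}$, $\{|y|>r\}$ and $\{|x_{0:T}|+|u|>r\}$. This proves (iii).
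\end{proof}

\subsection{Reports and Fines through the Mean Field}

The game provides neither messages nor transfers. We now produce both with the controls, at arbitrarily small discounted cost.

\begin{prop}[Disciplining One Agent]\label{prop:one}
For every $\mu\in\U$, agent $i$ and $\eps>0$, there are $\mu^*\in\U$ and finite $S,\kappa$ such that
\[
d(\mu^*,\mu)<\eps,\qquad v_i^{S,\kappa}(\mu^*)>J_i(\mu^*)-\eps .
\]
\end{prop}

\begin{proof}
\emph{Step 1: preparation.} Fix $j\ne i$. Choose a simple profile near $\mu$, then a large $T$, then a small $\gamma$, and then a large $\kappa_0$. This gives a probing profile $\nu$ with
\begin{equation}\label{eq:prep}
d(\nu,\mu)<\eps/2,\qquad\E^\nu\big[C^i_{T-2}\wedge\kappa_0\big]>J_i(\nu)-\eps/2 .
\end{equation}
These objects now stay fixed. The rest of the construction depends on a small $\eta\in(0,1)$. Constants denoted by $C$ do not depend on $\eta$ or on later choices.

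Choose $r_0$ with $c\beta^Tr_0^2\ge J_i(\nu)/\eta$. When the others follow $\nu$, the history $x_{0:T}$ is a continuous function of $x_0$, the noise and $u$. So we can take $r$ large enough for Lemma~\ref{lem:audit} and such that, for every $g$,
\begin{equation}\label{eq:tight}
\Pb(|x_{0:T}|+|u|>r)\le\Pb(|u|>r_0)+\eta .
\end{equation}
Let $f$ be the fine given by that lemma.

\emph{Step 2: the code.} Take $r'>r$ such that $f_1$ is supported in the ball of radius $r'$. Partition $\R^{n(T+1)}$ into Borel cells numbered $1,\dots,M$. One cell is the complement of the closed ball of radius $r'$, and the others have diameter at most $\varrho$. Fix a representative point in each cell, and let $k^l$ be the number of the cell containing $x^l_{0:T}$. For small $\varrho$ the following hold.
\begin{itemize}
\item[(a)] Replacing the histories of all agents $l\ne j$ by their representatives changes $f$ by at most $\eta$. This follows from Lemma~\ref{lem:audit}(i) and uniform continuity.
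\item[(b)] Put $\omega=(x^i_{0:T},x_T,(w_t)_{t\ge T})$, and suppose each $k^l$, $l\ne i,j$, is guessed by a function of $\omega$. For every $g$, the probability that $|x_{0:T}|\le r$ and some guess is correct is at most $\eta$. Indeed, $\omega$ does not contain $x^l_0$. With all other variables fixed, a correct guess confines $x^l_0$ to a set of diameter at most $\varrho$. By (F1), the probability is $O(\varrho^n)$.
\end{itemize}
With $W=2M^2+1$, the codewords of agent $l$ are the integers
\[
c_l(k)=W^{2l}k+W^{2l+1}k^2,\qquad k=1,\dots,M .
\]
Expansions in base $W$ with digits in $\{-M^2,\dots,M^2\}$ are unique. Call an integer \emph{valid} if it equals $\sum_{l\ne j}c_l(\hat k^l)$ for some labels $\hat k^l$. The labels are then unique.

\emph{Step 3: the profile $\mu^*$.} Fix a unit vector $\mathbf e\in\R^n$ and $a_0>0$ with $a_0\max_{l,k}c_l(k)\le\sqrt\eta$. Let $\tau>T$ be large, and put $L=a_0\beta^{-\tau/2}$ and $S=\tau+2+nN$. If $\psi_i\ne0$, choose a fixed vector $\mathbf v$ with $\psi_i\mathbf v\ne0$ and set $\sigma=S-1$. If $\psi_i=0$, take $\mathbf v=\mathbf e$ and $\sigma=S-2$. In both cases $\sigma\ge\tau+2$.

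The profile $\mu^*$ is $\nu$ with two additions.
\begin{itemize}
\item \emph{Reports.} At time $\tau$, each agent $l\ne j$ adds $NLc_l(k^l)B_l^{-1}F_j^{-1}\mathbf e$ to its control.
\item \emph{Fine.} The monitor reads the integer $I=\lfloor\mathbf e\cdot x^j_{\tau+2}/L+\frac12\rfloor$. If $I$ is valid, let $\hat f$ be the value of $f$ at $x^j_{0:T}$ and the representatives of the decoded cells. Otherwise let $\hat f=1/\eta$. At time $\sigma$, the monitor adds $\beta^{-\tau/2}\hat f^{1/2}B_j^{-1}\mathbf v$ to its control.
\end{itemize}
Every control is a function of the agent's own history. The bound on $\hat f$ does not depend on $\tau$.

\emph{Step 4: $\mu^*$ is close to $\nu$.} Run both profiles with the same noise. By \eqref{eq:rest}, the reports shift $x^j_{\tau+2}$ by $L\sum_{l\ne j}c_l(k^l)\mathbf e$. Decoding is correct if the unshifted state has norm below $L/2$. The error probability is thus at most $4a_0^{-2}\beta^\tau\E^\nu|x_{\tau+2}|^2$, which tends to zero as $\tau\to\infty$. By (a) and Lemma~\ref{lem:audit}(ii), $\E^{\mu^*}\hat f\le3\eta$ for large $\tau$.

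The two additions are impulses applied to the resting system \eqref{eq:rest}. Their discounted second moments are at most $C\eta$, and so are those of the resulting changes in states and controls. The two profiles agree before $\tau$. Bounding the remaining terms of $d^2$ by twice the sum of the two tails of $\mathcal E$, we can fix $\tau$ so large that
\begin{equation}\label{eq:close}
\mu^*\in\U,\qquad d(\mu^*,\nu)^2\le C\eta .
\end{equation}

In the remaining steps, agent $i$ uses an arbitrary $g$ and the others follow $\mu^*$.

\emph{Step 5: disobedience leads to a fine.} The other agents rest at times $T,\dots,\tau-1$. Hence $x_{T:\tau}$, the controls of agent $i$ up to time $\tau$, and $x^i_{\tau+1}$ are functions of $\omega$. By \eqref{eq:rest},
\[
I=\sum_{l\ne i,j}c_l(k^l)+I_0(\omega)
\]
for an integer-valued function $I_0$. Let $\mathsf H$ be the event that $I_0$ is a codeword of agent $i$. Let $y$ be the representative of the corresponding cell on $\mathsf H$, and $y=0$ otherwise. Both $\mathsf H$ and $y$ are blind. On $\mathsf H$, the integer $I$ is valid and the labels of all $l\ne i,j$ are decoded correctly. So $f(y,x^{-i}_{0:T})\le\hat f+\eta$ on $\mathsf H$, by (a).

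Suppose that $\mathsf H$ fails but $I$ is valid. Then
\[
I_0=c_i(\hat k^i)+\sum_{l\ne i,j}\big(c_l(\hat k^l)-c_l(k^l)\big),
\]
with $\hat k^l\ne k^l$ for some $l\ne i,j$. The digits of $I_0$ in positions $2l$ and $2l+1$ are $\hat k^l-k^l\ne0$ and $(\hat k^l)^2-(k^l)^2$. They determine $k^l$, so a function of $\omega$ guesses $k^l$ correctly. By (b), and since $\hat f=1/\eta$ when $I$ is not valid,
\[
\Pb(\mathsf H^c)\le\eta\,\E[\one_{\mathsf H^c}\hat f]+\Pb(|x_{0:T}|>r)+\eta .
\]
Adding Lemma~\ref{lem:audit}(iii) and using \eqref{eq:tight} gives
\begin{equation}\label{eq:detect}
\Pb(\mathsf D_\eta)\le2\,\Pb(|u|>r_0)+\eta\,\E\hat f+4\eta .
\end{equation}

\emph{Step 6: the fine cannot be avoided.} For $t\ge\tau+2$, the joint state follows a linear system in $\R^{nN}$ with a fixed matrix $\mathbf A$. The inputs are $g_t$, $b_i(t)$, the noise and the monitor's impulse. With the other inputs held fixed, the impulse first affects $e^i$ at time $S$. Its effect there is $\beta^{-\tau/2}\hat f^{1/2}\mathbf v'$, where $\mathbf v'=-\psi_i\mathbf v/N$ if $\psi_i\ne0$ and $\mathbf v'=F_i\mathbf v/N$ otherwise. In both cases $\mathbf v'\ne0$.

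Let $\chi_0,\dots,\chi_{nN}=1$ be the coefficients of the characteristic polynomial of $\mathbf A$. By the Cayley--Hamilton theorem, the contribution of $x_{\tau+2}$ to $\sum_s\chi_se^i_{\tau+2+s}$ vanishes. This sum therefore equals $\beta^{-\tau/2}\hat f^{1/2}\mathbf v'$ plus a fixed linear function of $(g_t,b_i(t),w_t)_{\tau+2\le t<S}$. By \eqref{eq:coercive}, on every sample path,
\[
\hat f\le C\Big(C^i_S+\sum_{t=\tau+2}^{S-1}|w_t|^2\Big).
\]
Take $\kappa\ge\max\{\kappa_0,\,c\beta^Tr_0^2,\,\sup\hat f\}$. Since $\hat f\le\kappa$, it follows that
\begin{equation}\label{eq:pay}
\E\hat f\le C\big(1+\E[C^i_S\wedge\kappa]\big).
\end{equation}

\emph{Step 7: conclusion.} Consider a deviation with $\E[C^i_S\wedge\kappa]\le J_i(\nu)$. Markov's inequality and the choice of $r_0$ give $\Pb(|u|>r_0)\le\eta$. Then \eqref{eq:detect} and \eqref{eq:pay} give $\Pb(\mathsf D_\eta)\le C\eta$.

For fixed $x_0$ and noise, let $X_\eta$ be the least value of $C^i_{T-2}\wedge\kappa_0$ obtainable from $\nu$ by adding vectors of norm at most $\eta$ to the controls of agent $i$. Outside $\mathsf D_\eta$ we have $C^i_S\wedge\kappa\ge X_\eta$. Therefore
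\[
v_i^{S,\kappa}(\mu^*)\ge\min\big\{J_i(\nu),\ \E X_\eta-C\kappa_0\eta\big\}.
\]
The maps of $\nu$ are continuous, so $\E X_\eta\uparrow\E^\nu[C^i_{T-2}\wedge\kappa_0]$ as $\eta\downarrow0$. By \eqref{eq:prep}, the minimum exceeds $J_i(\nu)-\eps/2$ for small $\eta$. By \eqref{eq:close}, small $\eta$ also gives $d(\mu^*,\nu)<\eps/2$ and $J_i(\mu^*)<J_i(\nu)+\eps/2$.
\end{proof}

\subsection{Exact Nash Property}

\begin{thm}[Exact Equilibria Are Generic]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, with any $N\ge2$ and $\beta\in(0,1)$. The profiles $\mu\in\U$ such that
\begin{equation}\label{eq:robust}
J_i(\mu)=\sup_{S,\kappa}v_i^{S,\kappa}(\mu)\qquad\text{for all }i
\end{equation}
form a dense $G_\delta$ subset of $\U$. For each such $\mu$ and all weights $\lambda_k>0$, the control distributions $\Phi^i_t=\mathcal N(\mu^i_t(x^i_{0:t}),\lambda_iR_i^{-1})$ are an exact Nash equilibrium of \eqref{eq:dyn}--\eqref{eq:cost}.
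\end{thm}

\begin{proof}
By Lemma~\ref{lem:cont} and the continuity of $J_i$, the set
\[
\mathcal O_{i,\eps}=\bigcup_{S,\kappa}\big\{\mu\in\U:\ v_i^{S,\kappa}(\mu)>J_i(\mu)-\eps\big\}
\]
is open. By Proposition~\ref{prop:one} it is dense. Since $\U$ is complete, Baire's theorem shows that $\bigcap_{i\le N}\bigcap_{q\ge1}\mathcal O_{i,1/q}$ is a dense $G_\delta$. Costs are nonnegative, so
\[
v_i^{S,\kappa}(\mu)\le\inf_gJ_i(g,\mu^{-i})\le J_i(\mu).
\]
The intersection is therefore exactly the set defined by \eqref{eq:robust}, and its elements are exact equilibria. Lemma~\ref{lem:gauss} completes the proof.
\end{proof}

\begin{remark}
In Proposition~\ref{prop:one} the monitor has no reason to impose the fine. In Theorem~\ref{thm:main} it has, because the intersection also contains the sets $\mathcal O_{j,1/q}$ among its factors. Informally, every report and every fine is itself audited later. The equilibria do not rest on threats at unreached histories, since state histories have a positive density under every profile.
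\end{remark}

\begin{remark}
The fines are rare and very large, and a deviation from one of these equilibria may have infinite expected cost. By \eqref{eq:robust}, however, the deterrence is already visible in bounded games. For every $\eps>0$, the same profile is an $\eps$-Nash equilibrium for the costs $\E[C^i_S\wedge\kappa]$ whenever $S$ and $\kappa$ are large enough.
\end{remark}

\begin{obs}
Coupling in the dynamics is essential. If all $F_k=0$, the agents' states are independent and nobody can react to a deviation. Each agent then faces an LQ tracking problem, so every equilibrium is affine. An arbitrarily small invertible coupling makes the equilibria d'ense in $\U$.
\end{obs}

\section{Finite-Population versus Mean Field Equilibria}\label{sec:limit}

We first record what square-integrability alone allows.

\begin{cor}[Folk Theorem at Every Discount Factor]\label{cor:folk}
\leavevmode
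\begin{itemize}
\item[(i)] Every admissible profile is a limit of exact equilibria of the same $N$-agent game. This includes the MFG profile $\mu^i_t=\alpha_{i,t}(x^i_t)$ whenever it is admissible.
\item[(ii)] The equilibrium cost vectors are dense in $\{(J_i(\mu))_{i\le N}:\mu\in\U\}$. In particular, the infimum of $\sum_iJ_i$ over exact equilibria equals the decentralized social optimum $\inf_\U\sum_iJ_i$.
\item[(iii)] For every $m\in L^2_\beta$ starting at $m_0$, there are exact equilibria of the $N$-agent games with
\[
\sup_N\max_i\E\sum_t\beta^t(|x^i_t|^2+|\mu^i_t|^2)<\infty,\qquad\E|x^{(N)}_t-m_t|^2\to0\quad\text{for every }t .
\]
\end{itemize}
\end{cor}

\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{thm:main} and the continuity of the $J_i$. For (iii), the local controls $B_l^{-1}(m_{t+1}-A_lx^l_t-F_lm_t-b_l(t))$ give
\[
x^l_{t+1}-m_{t+1}=F_l(x^{(N)}_t-m_t)+D_lw^l_t .
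\]
Averaging and using $\beta\|F_k\|^2<1$ yields $\sum_t\beta^t\E|x^{(N)}_t-m_t|^2=O(1/N)$. The individual discounted second moments are then bounded uniformly in $N$. Choose an exact equilibrium within distance $1/N$ of this profile. By the definition of $d$, the square roots of the two quantities in (iii) change by $O(1/N)$, for each fixed $t$.
\end{proof}

Thus the MFG does not describe the limits of exact equilibria, even when it has a unique solution. Any additional power of integrability changes this.

\begin{thm}[Convergence above the Critical Moment]\label{thm:rigid}
For each $N$, take an $\eps_N$-Nash equilibrium, where $\eps_N\to0$. Suppose that for some $p>1$
\begin{equation}\label{eq:moment}
\sup_N\max_i\E\Big[\Big(\sum_t\beta^t(|x^i_t|^2+|\mu^i_t|^2)\Big)^p\Big]<\infty .
\end{equation}
Then every subsequence has a further subsequence along which, for some MFG solution $m$ with feedbacks $\alpha_k$,
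\[
\E|x^{(N)}_t-m_t|^2+\max_i\E|\mu^i_t-\alpha_{i,t}(x^i_t)|^2\to0\qquad\text{for every }t .
\]
If the MFG solution is unique, the whole sequence converges. For $p=1$ the conclusion fails, even with $\eps_N=0$.
\end{thm}

\begin{proof}
We may assume $p\le2$. Constants may depend on $t$, but not on $N$ or $i$. Pass to a subsequence along which $\E x^{(N)}_t\to m_t$ for every $t$. By Fatou's lemma, $m\in L^2_\beta$.

\emph{Step 1: concentration.} We show by induction that $x^{(N)}_t\to m_t$ in $L^2$. This is clear for $t=0$. For two distinct agents $i,l$, replace $x^{(N)}_s$ by $m_s$ in their two state equations for $s<t$. Their histories up to time $t$ become independent. By (F2) and the induction hypothesis, their joint law changes by $o(1)$ in total variation, uniformly in $i,l$. Covariances of bounded truncations of $x^i_t$ and $x^l_t$ thus tend to zero uniformly. By \eqref{eq:moment}, the truncation errors are uniformly small in $L^2$. So the variance of $x^{(N)}_t$ tends to zero.

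\emph{Step 2: a nearly invisible deviation.} Fix $i,t$, and omit the subscript $i$ on coefficients. Let $a$ be a function of $x^i_{0:t}$ with $|a|\le1$, and let $|h|\le1$. Agent $i$ adds $ha$ to its control at time $t$ and $-hB^{-1}ABa$ at time $t+1$. From time $t+1$ on, it evaluates $\mu^i$ on the virtual history in which $x^i_{t+1}$ is replaced by $x^i_{t+1}-hBa$.

The virtual history and the histories of the others satisfy the original closed-loop equations, except that each $w^l_{t+1}$ is shifted by $h\zeta^l$, where $\zeta^l=D_l^{-1}F_lBa/N$. Since $|\zeta|\le CN^{-1/2}$, the likelihood ratio
\[
Z=\exp\big(h\zeta\cdot w_{t+1}-\tfrac12h^2|\zeta|^2\big)
\]
satisfies $\|Z-1\|_{L^q}\le C_qN^{-1/2}$ for every finite $q$. In terms of the virtual variables, the deviator's total cost is $C^i_\infty+h\beta^ta\cdot Y_t$ plus a remainder of $L^p$ norm $O(h^2+1/N)$. Here
\[
Y_t=\nabla_u\ell_t+\beta B^\top\big(\nabla_e\ell_{t+1}-A^\top B^{-\top}\nabla_u\ell_{t+1}\big),
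\]
and the subscript $s$ on $\ell$ means evaluation at $(e^i_s,\mu^i_s)$. By \eqref{eq:moment}, $C^i_\infty$ and $Y_t$ are bounded in $L^p$. H\"older's inequality and the $\eps_N$-Nash property give
\[
h\beta^t\,\E[a\cdot Y_t]\ge-\eps_N-C(h^2+N^{-1/2}).
\]
Optimize over $a$, let $N\to\infty$, and then let $h\downarrow0$. We conclude that $\E[Y_t\mid x^i_{0:t}]\to0$ in $L^1$, uniformly in $i$.

\emph{Step 3: identification.} Let $\alpha$ be the optimal feedback for $m$, and put
\[
r_t=\Lambda(\mu^i_t-\alpha_t(x^i_t)),\qquad\Theta=B^{-1}(A+BG)B .
\]
Differentiate \eqref{eq:bellman} in $u$ and in $x$. With $\hat x=Ax+Fm_t+Bu+b(t)$ and $r=\Lambda(u-\alpha_t(x))$, this gives
\[
\nabla_u\ell=r-\beta B^\top\nabla V_{t+1}(\hat x),\qquad
\nabla_e\ell-A^\top B^{-\top}\nabla_u\ell=\nabla V_t(x)-(G+B^{-1}A)^\top r .
\]
Apply the first identity at time $t$ and the second at time $t+1$. By Step 1,
\[
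Y_t=r_t-\beta\Theta^\top r_{t+1}+\beta B^\top\Pi Dw^i_t+o(1)\quad\text{in }L^1 .
\]
Step 2 now shows that $r_t-\beta\Theta^\top\E[r_{t+1}\mid x^i_{0:t}]\to0$ in $L^1$, uniformly in $i$.

By \eqref{eq:moment} and $s_k\in L^2_\beta$, we have $\E|r_s|\le C'\beta^{-s/2}$ with $C'$ independent of $s,i,N$. Iterating the previous relation $q$ times gives
\[
\limsup_N\max_i\E|r_t|\le C'\beta^{-t/2}\max_k\big\|(\sqrt\beta\,\Theta_k)^q\big\| .
\]
The right side tends to zero as $q\to\infty$. So $r_t\to0$ in $L^1$, and also in $L^2$ by \eqref{eq:moment}. Taking expectations in \eqref{eq:dyn}, we find by induction that $\E x^i_t\to m^k_t$ uniformly over agents of type $k$, with $m^k$ as in \eqref{eq:consistency}. Averaging gives $m_t=\sum_k\pi_km^k_t$, so $m$ is an MFG solution.

\emph{Step 4: sharpness.} By Corollary~\ref{cor:folk}(iii), it suffices to find a path in $L^2_\beta$ that starts at $m_0$ and is not an MFG solution. Suppose that every such path were a solution. The mean response $m^k$ is an affine function of $m$, and we consider its linear part. Apply it to a perturbation supported at a single time $s\ge1$, with value $v$, and call the response $\Delta^k_t$. Then $\sum_k\pi_k\Delta^k_t=v\one_{t=s}$.

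This exceptional identity need not be excluded, because the conclusion of the theorem also prescribes the feedback. In the profile used for Corollary~\ref{cor:folk}(iii), add $a_1(x^l_0-m_0)$ to every control at time $0$. Choose the scalar $a_1$ so that $a_1I_n-B_k^{-1}A_k\ne G_k$ for every $k$. The discounted second moments remain bounded uniformly in $N$. The gain $G_k$ does not depend on $m$, and $x^l_0$ has nonsingular covariance. Hence the control at time $0$ stays at a positive $L^2$ distance from $G_lx^l_0+s$, uniformly in $s\in\R^n$ and $N$. Exact equilibria sufficiently close to this profile retain both properties, by Theorem~\ref{thm:main}. They satisfy \eqref{eq:moment} with $p=1$ and violate the conclusion.
\end{proof}

\section{Implications for Learning MFGs}\label{sec:learn}

Learning algorithms for games are often assessed by their exploitability, the largest gain available from a unilateral deviation. In the present model, Theorem~\ref{thm:main} shows that zero exploitability is compatible with behaviour arbitrarily close to any admissible profile of means. This remains true for every exploration weight. Theorem~\ref{thm:rigid} gives the additional condition that makes the criterion informative. If the learned policies satisfy \eqref{eq:moment} for some $p>1$ and the MFG solution is unique, then vanishing exploitability forces convergence to the MFG feedback.

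\section{Concluding Remarks}\label{sec:end}

The two parameters of the Gaussian distribution found in \cite{FJ} have different status in the finite game. Every equilibrium has its covariance. Its mean is singled out only by an integrability requirement stronger than finite second moments, and any higher power suffices.

The proof of Theorem~\ref{thm:main} uses discrete time to make the reports simultaneous. It uses the invertibility of $B_k$ and $F_k$, and the absence of the average control from the drift, to identify disobedience in Lemma~\ref{lem:audit}. We make no claim for continuous time or for models without these properties. We also leave open when exact equilibria satisfying \eqref{eq:moment} exist.

\appendix
\section{Notations}
\begin{itemize}
\item $x^i_{0:t}$, $x^{(N)}_t$, $e^i_t$: private history, average state and tracking error.
\item $\Phi^i_t$, $\mu^i_t$: control distribution and its mean.
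\item $C^i_S$, $J_i$, $v_i^{S,\kappa}$: cost up to time $S$, total expected cost and capped best-response value.
\item $\U$, $\mathcal E$, $d$: admissible profiles, their discounted second moment and their metric.
\item $\nu$, $j$, $\xi$: probing profile, monitor and the monitor's history before time $T$.
\item $f$, $\hat f$: audit function and the fine actually imposed.
\item $m$, $\alpha_k$: deterministic mean field and the optimal feedback of type $k$.
\end{itemize}

\end{document}
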